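# Approximately Strategyproof Condorcet Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

Every $\epsilon$-differentially private voting rule is $\mathrm e^{-\epsilon}$-SD-strategyproof, but it can guarantee the Condorcet winner only probability about $\mathrm e^\epsilon/m$ among $m$ alternatives. In this paper, we ask how much better a rule can do if only the incentive guarantee is required. For every fixed $\epsilon>0$, we prove that the optimal probability is $\mathrm e^{2\sqrt{\epsilon\ln m}}/m$ up to logarithmic factors. For $m^{-\theta}$-SD-strategyproof rules with fixed $\theta>0$, we determine the optimum up to constant factors. In particular, a constant probability is attainable with $\Theta(m^{-1/4})$-SD-strategyproofness and no better, whereas privacy can certify only $O(1/m)$. Finally, we show that the best level of the probabilistic Condorcet criterion tends to $2\mathrm e^{2\epsilon}-1$ as $m\to\infty$, compared with $\mathrm e^\epsilon$ under privacy.

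## 1 Introduction

A good voting rule should elect the Condorcet winner and should not reward lying. These goals conflict even for randomized rules. Under exact SD-strategyproofness, the Condorcet winner can be guaranteed probability $2/m$ and no more [4].

In their study of private Condorcet methods, Li et al. [13] introduced a multiplicative relaxation called *$\alpha$-SD-strategyproofness* ($\alpha$-SD-SP). It requires that lying multiplies a voter's chance of obtaining one of her $i$ favorite alternatives by at most $1/\alpha$, for every $i$. They proved that $\epsilon$-differential privacy (DP) implies $\mathrm e^{-\epsilon}$-SD-SP. They also proved that DP limits the guaranteed advantage of the Condorcet winner over a rival to a factor $\mathrm e^\epsilon$. However, DP restricts every change that a voter can cause, while strategyproofness restricts only the profitable ones. This leads to the following question.

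> *How strongly can an approximately strategyproof rule favor the Condorcet winner, and is privacy the best way to obtain such a rule?*

**Our contributions.** Let $\beta^*(m,\alpha)$ be the largest probability that an $\alpha$-SD-SP rule can guarantee to the Condorcet winner. For $0<\alpha<1$, define
$$K=\frac1\alpha,\qquad \rho_k=\big(mK^{(k-1)(k+2)}\big)^{1/k}\quad(k=1,2,\dots),\qquad \rho=\min_k\rho_k. \tag{1}$$
Our main result is that, for any $k$ attaining the minimum,
$$\frac{1-\alpha}{60(k+1)^2}\cdot\frac\rho m\ \leqslant\ \beta^*(m,\alpha)\ \leqslant\ \frac{3k}2\cdot\frac\rho m .$$

| Requirement | Probability of the Condorcet winner | Ratio to every rival |
|---|---|---|
| SD-SP | $2/m$ [4] | $\frac{m-1}{m-2}$ |
| $\epsilon$-DP | $\frac{\mathrm e^\epsilon}{\mathrm e^\epsilon+m-1}$ | $\mathrm e^\epsilon$ [13, 14] |
| $\mathrm e^{-\epsilon}$-SD-SP (this paper) | $\mathrm e^{2\sqrt{\epsilon\ln m}}/m$, up to logarithmic factors | $2\mathrm e^{2\epsilon}-1+O(1/m)$ |

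*Table 1: Optimal guarantees for fixed $\epsilon>0$.*

The technical contributions have three parts. First, we construct a rule that attains the lower bound and depends only on the unweighted majority graph (Theorem 1). Second, we prove the upper bound for arbitrary rules (Theorem 2) and derive the resulting rates (Corollary 1). The same method settles the approximate probabilistic Condorcet criterion of [13] for large $m$ (Theorem 3). Third, we compare these results with DP. We also show that our rule has a nearly optimal privacy budget for its Condorcet guarantee (Propositions 1 and 2).

**Related work and discussions.** The closest result is the $2/m$ bound of Brandt, Lederer, and Romen [4], which the randomized Copeland rule attains. Their proof rests on the characterizations of exactly strategyproof rules by Gibbard [8] and Barberà [2], which do not apply when $\alpha<1$.

McSherry and Talwar proposed DP as a route to approximate truthfulness [15]. Li et al. showed that randomized response attains the ratio $\mathrm e^\epsilon$ under DP [14]. Hillebrand et al. determined the margin of victory needed to publish the Condorcet winner privately [9]. Our guarantees assume no such margin.

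Other relaxations of strategyproofness bound the additive gain [3] or restrict the utility functions [12]. Multiplicative gains have been studied for approval-based budget division [1] and for two colluding teams in a tournament [5]. To our knowledge, no nontrivial upper bound on $\beta^*(m,\alpha)$ for large $m$ was known for any fixed $\alpha<1$, and the known rules gave only $O(1/m)$.

We use several known ideas. Lemma 2 is a version, with capacities, of the equilibrium argument behind maximal lotteries [6] and the tournament game [7, 11]. Lemma 4 combines symmetrization and the three-cycle argument, both used in [4], with an approximate form of Gibbard's localizedness [8] and standard Følner averaging [10].

## 2 Preliminaries

Let $A$ be a set of $m\geqslant2$ alternatives, and let $\mathcal L(A)$ be the set of linear orders on $A$. As in [13], a voting rule $r$ maps each profile $P\in\mathcal L(A)\cup\mathcal L(A)^2\cup\cdots$ to a distribution $r_P$ on $A$. For $x\in\mathbb R^A$ and $S\subseteq A$, write $x(S)=\sum_{a\in S}x(a)$. The all-ones vector is $\mathbf 1$.

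The majority margin $w_P[a,b]$ is the number of voters preferring $a$ to $b$ minus the number preferring $b$ to $a$. For $b\in A$ and real $j\geqslant1$, define
$$D_P(b)=\{a\in A:w_P[b,a]\leqslant0\},\qquad H_P(j)=\{b\in A:|D_P(b)|\leqslant j\}.$$
Thus $D_P(b)$ consists of the alternatives that $b$ fails to beat, including $b$ itself. The alternative $b$ is the *Condorcet winner* $\mathrm{CW}(P)$ if $D_P(b)=\{b\}$.

**Axioms of voting.** A *deviation* is a triple $(P,P',S)$ in which $P$ and $P'$ agree except for one voter's vote, and $S$ is an initial segment of that voter's order in $P$.

**Definition 1 ($\alpha$-SD-strategyproofness [13]).** For $0<\alpha\leqslant1$, a rule $r$ is $\alpha$-SD-SP if $r_P(S)\geqslant\alpha\, r_{P'}(S)$ for every deviation $(P,P',S)$.

Both sides refer to the voter's true order. The display in [13, Definition 7] has the reported order on the right, but the discussion following it and the proof of [13, Proposition 7] use the version above. Throughout, $K=1/\alpha$.

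**Definition 2 (Approximate Condorcet criteria).** A rule $r$ is *$\beta$-Condorcet* [4] if $r_P(\mathrm{CW}(P))\geqslant\beta$ whenever $\mathrm{CW}(P)$ exists. It is *$\gamma$-p-Condorcet* [13] if, in all such profiles, $r_P(\mathrm{CW}(P))\geqslant\gamma\, r_P(a)$ for every other alternative $a$.

Let $\beta^*(m,\alpha)$ and $\gamma^*(m,\alpha)$ be the suprema of the levels attained by $\alpha$-SD-SP rules.

## 3 Approximately Strategyproof Condorcet Methods

In this section, we build a rule from layers. The first layer rewards the Condorcet winner. Each later layer gives a truthful voter at least as much as she could obtain from the previous layer by lying. Discounting successive layers by $\alpha$ then yields $\alpha$-SD-SP. The difficulty is to keep the total weight small.

**Definition 3 (Covering).** A *weighting* $g$ assigns a vector $g_P\in\mathbb R^A_{\geqslant0}$ to each profile. Its *mass* is $\|g\|=\sup_Pg_P(A)$. We write $g\sqsubseteq g'$ if $g_{P'}(S)\leqslant g'_P(S)$ for every deviation $(P,P',S)$.

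Covering relations can be added and multiplied by nonnegative constants. Let $h^j$ be the weighting for which $h^j_P$ is the indicator vector of $H_P(j)$.

**Lemma 1.** *We have $\|h^j\|\leqslant2j$. For every deviation $(P,P',S)$ and $b\in S$, we have $D_P(b)\setminus S\subseteq D_{P'}(b)$.*

*Proof.* Let $q=|H_P(j)|$. For distinct $a,b$, either $a\in D_P(b)$ or $b\in D_P(a)$. Hence
$$q+\binom q2\leqslant\sum_{b\in H_P(j)}|D_P(b)|\leqslant qj,$$
which gives $q\leqslant2j$. If $b\in S$ and $a\notin S$, the deviating voter ranks $b$ above $a$ in $P$. Thus $w_{P'}[b,a]\leqslant w_P[b,a]$, which proves the inclusion. ∎

**Lemma 2.** *Given a profile $P$, capacities $c\in\mathbb R^A_{\geqslant0}$, and $M>0$, there is a vector $z$ with $0\leqslant z\leqslant c$ and $z(A)\leqslant M$ such that*
$$z(b)<c(b)\quad\Longrightarrow\quad z(D_P(b))\geqslant M/2 .$$

*Proof.* If $c(A)\leqslant M$, take $z=c$. Otherwise, let $Q=\{z:0\leqslant z\leqslant c,\ z(A)=M\}$ and $U[a,b]=\operatorname{Sgn}(w_P[a,b])$. Since $U$ is skew-symmetric, the minimax theorem gives $z\in Q$ with $y^\top Uz\leqslant0$ for all $y\in Q$. These vectors $z$ form a compact convex set, and we choose the one of least Euclidean norm.

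Since $z^\top Uz=0$, some $a$ has $z(a)>0$ and $(Uz)(a)\leqslant0$. Suppose $z(b)<c(b)$. Moving a little weight from $a$ to $b$ gives a point of $Q$, so $(Uz)(b)\leqslant(Uz)(a)\leqslant0$. On the other hand, $(Uz)(b)\geqslant M-2z(D_P(b))$. ∎

The next lemma passes from $h^j$ to a larger threshold in two covering steps.

**Lemma 3.** *For real numbers $j\geqslant1$, $j'\geqslant4j$, and $\kappa\geqslant1$, there is a weighting $g=g[j,j',\kappa]$ such that*
$$h^j\sqsubseteq g,\qquad g\sqsubseteq\Big(1-\frac1\kappa\Big)h^{j'}+\frac1\kappa h^{\kappa j'}+\frac{28j}{j'}\mathbf 1,\qquad\|g\|\leqslant18\kappa j+\frac{8mj}{\kappa j'}.$$
*All entries of $g$ are at most $5$.*

*Proof.* Put $s=j'/2\geqslant2j$. Define the capacities
$$c_P(b)=\begin{cases}1,&|D_P(b)|\leqslant s,\\ 1/\kappa,&s<|D_P(b)|\leqslant\kappa s,\\ 0,&\text{otherwise.}\end{cases}$$
Let $z_P$ be given by Lemma 2 with $M=6j$. Let $F_P$ be the set of alternatives in the middle case for which $z_P(b)=1/\kappa$. Then $|F_P|\leqslant6\kappa j$. Define
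$$y_P(a)=\min\Big\{\frac{4j}s,\ \sum_{b\in F_P:\,a\in D_P(b)}\frac2{|D_P(b)|}\Big\},\qquad g_P=z_P+y_P+\frac{4j}{\kappa s}\mathbf 1 .$$
The mass bound follows from $z_P(A)\leqslant6j$ and $y_P(A)\leqslant2|F_P|\leqslant12\kappa j$. Each entry is at most $1+8j/s\leqslant5$.

Fix a deviation $(P,P',S)$. For the first covering relation, let $J=S\cap H_{P'}(j)$. We must show that $g_P(S)\geqslant|J|$. By Lemma 1, $|J|\leqslant2j$, and $|D_P(b)\setminus S|\leqslant j$ for all $b\in J$. There are three cases.

- Some $b\in J$ has $|D_P(b)|>\kappa s$. Then $|S|\geqslant\kappa s-j\geqslant\kappa s/2$, so the constant term of $g_P$ gives $S$ weight at least $2j$.
- Some $b\in J$ has $z_P(b)<c_P(b)$. Then $z_P(D_P(b))\geqslant3j$. The entries of $z_P$ are at most $1$, so $z_P(S)\geqslant3j-j=2j$.
- Neither case holds. Then $z_P(b)=1$ for all $b\in J\setminus F_P$, so $z_P(S)\geqslant|J\setminus F_P|$. In the sum defining $y_P(a)$, the terms with $b\in J\cap F_P$ total at most $4j/s$. Hence $y_P(a)$ is at least their total, and
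$$y_P(S)\geqslant\sum_{b\in J\cap F_P}\frac{2|D_P(b)\cap S|}{|D_P(b)|}\geqslant|J\cap F_P|.$$
The last step uses $|D_P(b)|>s\geqslant2j$.

For the second relation, note that $g_{P'}(S)\leqslant z_{P'}(S)+8j|S|/s$. If $|S|\geqslant s$, then $z_{P'}(S)\leqslant6j\leqslant6j|S|/s$. If $|S|<s$, Lemma 1 gives $|D_P(b)|\leqslant|D_{P'}(b)|+s$ for every $b\in S$, and therefore
$$z_{P'}(b)\leqslant c_{P'}(b)\leqslant\Big(1-\frac1\kappa\Big)h_P^{j'}(b)+\frac1\kappa h_P^{\kappa j'}(b).$$
Since $14j/s=28j/j'$, the relation holds in both cases. ∎

We now stack these weightings.

---
**Mechanism 1: Layered Condorcet Method**

**Input:** Profile $P$, parameter $\alpha\in(0,1)$. **Output:** Winning alternative.

1. Compute $K$ and $\rho$ from (1). If $\rho<4$, return a uniformly random alternative.
2. Let $T\geqslant0$ be the largest integer with $\rho K^{-2T}\geqslant4$. Set $j_0=1$, $j_t=\rho K^{-2t}j_{t-1}$ for $1\leqslant t\leqslant T$, and $j_{T+1}=\max\{m,4j_T\}$.
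3. With $\mu_t=1-(1-\alpha)^t$, set
$$v^t=(1-\mu_t)h^{j_t}+\mu_th^{Kj_t}\qquad(0\leqslant t\leqslant T+1),$$
$$g^t=(1-\mu_t)\,g[j_t,j_{t+1},K]+\mu_t\,g[Kj_t,Kj_{t+1},1]\qquad(0\leqslant t\leqslant T).$$
4. Set
$$W=\sum_{t=0}^T\big(K^{-2t}v^t+K^{-2t-1}g^t\big),\qquad\beta_0=\frac{(1-\alpha)\rho}{60(T+1)^2m}.$$
5. Return $a$ with probability $r_P(a)=\beta_0W_P(a)+\big(1-\beta_0W_P(A)\big)/m$.

---

The rule uses only the signs of the margins. It is anonymous, and the least-norm choice in Lemma 2 makes it neutral.

**Theorem 1.** *Let $0<\alpha<1$, and let $k$ satisfy $\rho_k=\rho$. Mechanism 1 is a well-defined $\alpha$-SD-SP rule, and it is $\frac{(1-\alpha)\rho}{60(k+1)^2m}$-Condorcet.*

*Proof.* The claim is immediate when $\rho<4$, so assume $\rho\geqslant4$. By construction, $j_{t+1}\geqslant4j_t$, so Lemma 3 applies in Step 3. For $0\leqslant t\leqslant T$, we have
$$\delta_t:=\frac{j_t}{j_{t+1}}\leqslant\frac{K^{2t+2}}\rho,\qquad K^{-2T-2}<\frac4\rho,\qquad K^{-2t}j_t=\frac{\rho^t}{K^{t(t+3)}}\leqslant\frac m\rho. \tag{2}$$
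The first two inequalities follow from Step 2. The third is equivalent to $\rho\leqslant\rho_{t+1}$.

We first bound the mass. Since $\mu_t\leqslant t/K$, Lemmas 1 and 3 give
$$\|v^t\|\leqslant2(t+1)j_t,\qquad\|g^t\|\leqslant18Kj_t+8(t+1)m\delta_t/K.$$
By (2),
$$\|W\|\leqslant\sum_{t=0}^T(10t+28)\frac m\rho\leqslant28(T+1)^2\frac m\rho,\qquad\text{so}\qquad\beta_0\|W\|\leqslant\frac{28}{60}(1-\alpha). \tag{3}$$
In particular, Step 5 defines a distribution.

Next, we prove strategyproofness. Since $1-\mu_{t+1}=(1-\mu_t)(1-1/K)$, Lemma 3 gives
$$v^t\sqsubseteq g^t,\qquad g^t\sqsubseteq v^{t+1}+28\delta_t\mathbf 1.$$
Moreover, $v^{T+1}=\mathbf 1$. Summing and using (2), we obtain
$$W\sqsubseteq\sum_{t=0}^T\big(K^{-2t}g^t+K^{-2t-1}v^{t+1}+28K^{-2t-1}\delta_t\mathbf 1\big)\leqslant K\Big(W+\frac{32(T+1)}\rho\mathbf 1\Big).$$
Thus, for every deviation $(P,P',S)$,
$$\begin{aligned}\alpha\, r_{P'}(S)&\leqslant\beta_0W_P(S)+\Big(\frac{32}{60}(1-\alpha)+\alpha\Big)\frac{|S|}m\\&=\beta_0W_P(S)+\Big(1-\frac{28}{60}(1-\alpha)\Big)\frac{|S|}m\ \leqslant\ r_P(S),\end{aligned}$$
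where the last step uses (3).

Finally, $v^0=h^1$ is the indicator of the Condorcet winner, so the rule is $\beta_0$-Condorcet. From $\rho=\rho_k\leqslant\rho_{k+1}$ we get
$$\rho^{k+1}\leqslant mK^{k(k+3)}=\rho^kK^{2k+2}.$$
Hence $K^{2T}<\rho\leqslant K^{2k+2}$, so $T\leqslant k$. ∎

## 4 Condorcet-Strategyproofness Tradeoff

In this section, we show that no rule does much better than Mechanism 1, even if it uses the entire profile. The key step extracts from an arbitrary rule one distribution over positions. For a distribution $p$ on $\{1,\dots,m\}$, write $p(s,t]=\sum_{s<i\leqslant t}p_i$, where $p_i=0$ for $i>m$.

**Lemma 4.** *Let $r$ be $\alpha$-SD-SP. There is a distribution $p$ on $\{1,\dots,m\}$ such that, for all integers $j,s\geqslant1$ and $q\geqslant0$ with $j+s+q\leqslant m$,*
$$p(0,j]+p(j+q,j+q+s]\ \leqslant\ K^2\big(p(s,s+j]+p(q,q+s]\big). \tag{4}$$
*If $r$ is $\beta$-Condorcet, then $p_1\geqslant\beta$. If $r$ is $\gamma$-p-Condorcet, then $p_1\geqslant\gamma p_i$ for all $i\geqslant2$.*

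*Proof.* Averaging over permutations of the voters preserves all three axioms. We may therefore regard $r$ as a function of the vector in $\mathbb Z^{\mathcal L(A)}$ that counts the votes of each type. Let $e_\sigma$ be the unit vector of the order $\sigma$, and extend the margin matrix $w$ linearly to all integer vectors.

First, we remove all dependence on anything other than the margins. Let $Y$ be the set of integer vectors with coordinate sum $1$. Let $\Lambda$ be the lattice of integer vectors with coordinate sum $0$ and all margins $0$, and choose a basis $u_1,\dots,u_d$ of $\Lambda$. Put
$$B_N=\Big\{\sum_in_iu_i:n_i\in\{0,\dots,N-1\}\Big\},\qquad M_N=N+\max_{u\in B_N}\|u\|_\infty.$$
Let $\mathbf e=\sum_\sigma e_\sigma$, which has all margins $0$. For $x\in Y$, $N>\|x\|_\infty$, and $u\in B_N$, the vector $M_N\mathbf e+u+x$ is a profile that contains every order and has margins $w_x$. Let $f^N_x$ be the average of $r$ over these $|B_N|$ profiles.

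Since $Y$ is countable, there is a subsequence along which $f^N_x$ converges to a distribution $f_x$ for every $x\in Y$. The limit has three properties.

- It depends only on $w_x$. Indeed, $\|f^N_{x+u_i}-f^N_x\|_1\leqslant2/N$, so $f$ is invariant under translation by $\Lambda$.
- If $S$ is an initial segment of $\sigma$, then for every order $\tau$,
$$f_{x-e_\sigma+e_\tau}(S)\leqslant Kf_x(S). \tag{5}$$
This holds term by term in the averages, by $\alpha$-SD-SP.
- The distribution $f_{e_\sigma}$ satisfies the Condorcet guarantees of $r$ for the top alternative of $\sigma$. That alternative is the Condorcet winner of every averaged profile.

Let $p_i$ be the probability that $f_{e_\sigma}$ assigns to the $i$-th alternative of $\sigma$, averaged over all $\sigma\in\mathcal L(A)$. The claims about $p_1$ follow from the third property.

It remains to prove (4). Cut an order into consecutive blocks $J,R,X,Z$ of sizes $j,q,s,m-j-q-s$. A word such as $XJRZ$ denotes the order obtained by rearranging the blocks while keeping their internal orders. Put
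$$x^\circ=e_{JRXZ}-e_{JXRZ}+e_{XJRZ}.$$
In $x^\circ$, block $J$ beats $R$, $R$ beats $X$, and $X$ beats $J$, each with margin $1$. The vector $e_{RXJZ}-e_{XRJZ}+e_{XJRZ}$ has the same margins as $x^\circ$. We apply (5) three times.

| $x$ | $\sigma\to\tau$ | Conclusion |
|---|---|---|
| $x^\circ$ | $XJRZ\to JXRZ$ | $f_{e_{JRXZ}}(J\cup X)\leqslant Kf_{x^\circ}(J\cup X)$ |
| $e_{XJRZ}$ | $JXRZ\to JRXZ$ | $f_{x^\circ}(J)\leqslant Kf_{e_{XJRZ}}(J)$ |
| $e_{RXJZ}$ | $XRJZ\to XJRZ$ | $f_{x^\circ}(X)\leqslant Kf_{e_{RXJZ}}(X)$ |

Together, these give
$$f_{e_{JRXZ}}(J)+f_{e_{JRXZ}}(X)\leqslant K^2\big(f_{e_{XJRZ}}(J)+f_{e_{RXJZ}}(X)\big).$$
If $JRXZ$ is a uniformly random order, then so are $XJRZ$ and $RXJZ$. Taking expectations yields (4). ∎

Intuitively, (4) says that if the first $j$ positions are heavy, then so are many of the following groups of $j$ positions. We repeat this until the probability runs out.

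**Theorem 2.** *For every $0<\alpha\leqslant1$ and every integer $k\geqslant1$, we have $\beta^*(m,\alpha)\leqslant\frac{3k}2\cdot\frac{\rho_k}m$.*

*Proof.* Let $r$ be $\alpha$-SD-SP and $\beta$-Condorcet, and take $p$ from Lemma 4. We claim that for every integer $j\geqslant1$ and every $s\in\{0,j,2j,\dots\}$,
$$p(0,j]\leqslant K^2\big(p(s,s+j]+3s/m\big). \tag{6}$$
This is trivial for $s=0$. If $s\geqslant j$ and $s+j>m$, then $3s/m>1$, and it is trivial again. Otherwise, let $\nu=\lfloor(m-j)/s\rfloor\geqslant1$. The intervals $(q,q+s]$ with $q=0,s,\dots,(\nu-1)s$ are disjoint, so one of them has probability at most $1/\nu$. Since $m<j+(\nu+1)s\leqslant3\nu s$, applying (4) with this $q$ proves (6).

Define $d(j)=m\,p(0,j]/j$. Then $d(1)\geqslant m\beta$ and $d(j)\leqslant m/j$. For a positive integer $\ell$, sum (6) over $s=0,j,\dots,(\ell-1)j$ and multiply by $m/(\ell j)$. This gives
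$$d(j)\leqslant K^2\Big(d(\ell j)+\frac32(\ell-1)\Big).$$
Start at $j=1$ and apply this inequality with $\ell_t=\lceil\rho_kK^{-2t}\rceil$ for $t=1,\dots,k-1$. Then
$$\begin{aligned}m\beta&\leqslant\frac32\sum_{t=1}^{k-1}K^{2t}(\ell_t-1)+\frac{K^{2(k-1)}m}{\ell_1\cdots\ell_{k-1}}\\&\leqslant\frac32(k-1)\rho_k+\frac{mK^{(k-1)(k+2)}}{\rho_k^{k-1}}\ \leqslant\ \frac{3k}2\rho_k.\qquad∎\end{aligned}$$

Theorems 1 and 2 give the following rates.

**Corollary 1.** *The following statements hold as $m\to\infty$, with constants depending only on the fixed parameter.*

1. *For fixed $\epsilon>0$,*
$$\Omega\Big(\frac1{\ln m}\Big)\leqslant\frac{\beta^*(m,\mathrm e^{-\epsilon})}{\mathrm e^{2\sqrt{\epsilon\ln m}}/m}\leqslant O\big(\sqrt{\ln m}\big).$$
2. *For fixed $\theta>0$, we have $\beta^*(m,m^{-\theta})=\Theta(m^{\varphi(\theta)-1})$, where*
$$\varphi(\theta)=\min_{k\geqslant1}\frac{1+(k-1)(k+2)\theta}k.$$
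3. *For fixed $\beta\in(0,1)$, the best level of SD-SP among $\beta$-Condorcet rules is $\Theta(m^{-1/4})$.*

*Proof.* For Part 1, put $\Gamma=\ln m-2\epsilon$, which is positive for large $m$. Then $\ln\rho_k=(k+1)\epsilon+\Gamma/k$. This is always at least $2\sqrt{\epsilon\Gamma}+\epsilon$, and it is at most $2\sqrt{\epsilon\Gamma}+2\epsilon$ for $k=\lceil\sqrt{\Gamma/\epsilon}\,\rceil$. Hence $\rho=\Theta(\mathrm e^{2\sqrt{\epsilon\ln m}})$, and every minimizer satisfies $k\leqslant(\ln\rho)/\epsilon=O(\sqrt{\ln m})$. Now apply the two theorems.

For Part 2, we have $\rho=m^{\varphi(\theta)}$, and the minimizer does not depend on $m$.

For Part 3, Theorem 2 with $k=2$ gives $\beta\leqslant3/(\alpha^2\sqrt m)$, so $\alpha\leqslant\sqrt{3/\beta}\,m^{-1/4}$. Conversely, when $\alpha=m^{-1/4}$, the index $k=1$ is a minimizer and $\rho=m$. Mechanism 1 therefore gives an $m^{-1/4}$-SD-SP rule $r$ that is $c$-Condorcet, where $c=(1-2^{-1/4})/240$.

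Let $r'$ return the Condorcet winner with probability $\beta$ when it exists, and follow $r$ in all other events. Then $r'$ is $\beta$-Condorcet, and $(1-\beta)r_P\leqslant r'_P\leqslant r_P/c$ for all $P$. Thus $r'$ is $c(1-\beta)m^{-1/4}$-SD-SP. ∎

The exponent $\varphi$ has infinitely many linear pieces, with breakpoints $\theta=1/(k^2+k+2)=\frac14,\frac18,\frac1{14},\dots$. For example, $\beta^*=\Theta(m^{2\theta-1/2})$ when $\frac18\leqslant\theta\leqslant\frac14$.

By Part 1, any fixed relaxation allows the Condorcet winner an unbounded advantage over the *average* alternative. In contrast, its guaranteed advantage over the *strongest* rival stays bounded.

**Theorem 3.** *For $m\geqslant3$ and $0<\alpha\leqslant1$,*
$$\gamma^*(m,\alpha)\leqslant2K^2-1+\frac1{m-2}.$$
*If $m\geqslant8(K+1)^2$, then*
$$\gamma^*(m,\alpha)\geqslant\frac{2K^2}{(1+\eta)^2}-1,\qquad\text{where }\eta=\frac{8(K-1)(K+1)^2}m.$$
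*In particular, $\gamma^*(m,\mathrm e^{-\epsilon})=2\mathrm e^{2\epsilon}-1+O(1/m)$ for fixed $\epsilon$.*

*Proof.* Let $r$ be $\alpha$-SD-SP and $\gamma$-p-Condorcet with $\gamma>0$, and take $p$ from Lemma 4. Then $p_1>0$. Sum (4) with $j=s=1$ over $q=1,\dots,m-2$ to get
$$\begin{aligned}(m-2)p_1&\leqslant(m-2)K^2p_2+(K^2-1)\sum_{i=2}^{m-1}p_i+p_2-p_m\\&\leqslant\big((m-2)(2K^2-1)+1\big)\frac{p_1}\gamma.\end{aligned}$$
This proves the upper bound.

For the lower bound, put $L=K/(1+\eta)$. The assumption on $m$ gives $1\leqslant L\leqslant K$. Let $E_P$ be the union of the sets $D_P(b)$ over $b\in H_P(2L+2)$. By Lemma 1, $|E_P|\leqslant8(L+1)^2$. Define a weighting $\omega$ as follows.

- If $\mathrm{CW}(P)$ exists, it has weight $2L^2-1$, and all other alternatives have weight $1$.
- Otherwise, the members of $E_P$ have weight $L$, and all other alternatives have weight $1$.

In both cases, $m\leqslant\omega_P(A)\leqslant(1+\eta)m$. The rule $r_P=\omega_P/\omega_P(A)$ is $(2L^2-1)$-p-Condorcet. Since $L(1+\eta)=K$, it is $\alpha$-SD-SP provided that $\omega\sqsubseteq L\omega$.

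Fix a deviation $(P,P',S)$. If $S$ contains no Condorcet winner of $P'$, then $\omega_{P'}(S)\leqslant L|S|\leqslant L\omega_P(S)$. Suppose instead that $b=\mathrm{CW}(P')\in S$. Then $\omega_{P'}(S)=|S|+2L^2-2$, and Lemma 1 gives $D_P(b)\subseteq S$. There are three cases.

- If $\mathrm{CW}(P)$ exists, it lies in $D_P(b)$. Hence $\omega_P(S)=\omega_{P'}(S)$.
- If it does not exist and $|D_P(b)|\leqslant2L+2$, then $D_P(b)\subseteq S\cap E_P$ and $|D_P(b)|\geqslant2$. Hence $L\omega_P(S)\geqslant L|S|+2L(L-1)\geqslant|S|+2L^2-2$.
- Otherwise, $|S|>2L+2$. Hence $L\omega_P(S)\geqslant L|S|\geqslant|S|+2L^2-2$. ∎

At $\alpha=1$, the upper bound equals $(m-1)/(m-2)$, which the randomized Copeland rule attains.

## 5 Differential Privacy as a Source of Strategyproofness

Recall that $r$ is $\epsilon$-DP if $r_{P'}(a)\leqslant\mathrm e^\epsilon r_P(a)$ for all $a$ and all profiles $P,P'$ that differ in one vote. The following standard packing bound is attained by the randomized response rule of [14].

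**Proposition 1.** *If a rule is $\epsilon$-DP and $\beta$-Condorcet, then $\beta\leqslant\mathrm e^\epsilon/(\mathrm e^\epsilon+m-1)$. In particular, $\epsilon\geqslant\ln(m\beta)$.*

*Proof.* In a one-voter profile, the top alternative has probability at least $\beta$. Every other alternative becomes the Condorcet winner after one change of vote, so it has probability at least $\mathrm e^{-\epsilon}\beta$. Thus $\beta+(m-1)\mathrm e^{-\epsilon}\beta\leqslant1$. ∎

For fixed $\epsilon$, obtaining $\mathrm e^{-\epsilon}$-SD-SP through $\epsilon$-DP therefore loses a factor $\mathrm e^{(2+o(1))\sqrt{\epsilon\ln m}}$ in the Condorcet guarantee. At $\beta=1/2$, privacy can certify only $\alpha\leqslant1/(m-1)$, while the optimum is $\Theta(m^{-1/4})$.

The better incentives of Mechanism 1 cost little additional privacy.

**Proposition 2.** *Suppose that $\rho\geqslant4$ and $\beta_0\geqslant1/m$ in Mechanism 1. Then the mechanism is $\epsilon$-DP with $\epsilon=\ln(m\beta_0)+\ln\frac{12}{1-\alpha}$.*

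*Proof.* All entries of $v^t$ and $g^t$ are at most $5$, so $W_P(a)\leqslant5/(1-\alpha)$. Together with (3), this gives
$$\frac1{2m}\leqslant r_P(a)\leqslant\frac{5\beta_0}{1-\alpha}+\frac1m\leqslant\frac{6\beta_0}{1-\alpha}$$
for all $P$ and $a$. The ratio of the outer terms is $12m\beta_0/(1-\alpha)$. ∎

By Proposition 1, this budget is within the additive term $\ln\frac{12}{1-\alpha}$ of the best possible for any $\beta_0$-Condorcet rule.

## 6 Conclusion and Future Work

We determined the tradeoff between $\alpha$-SD-strategyproofness and two approximate Condorcet criteria, and showed that the implication from privacy to strategyproofness is suboptimal for both.

Several questions remain. For fixed $\alpha$, our bounds on $\beta^*$ differ by a factor $O(\ln^{3/2}m)$, and they are not tight as $\alpha\to1$. The constants in Mechanism 1 are not optimized, so its advantage over existing rules is asymptotic in $m$. Our rules work for every number of voters, but the upper bounds use arbitrarily large odd electorates, and small or even electorates may allow more. It would also be interesting to find the tradeoff when Pareto efficiency is required.
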